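\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lip}[1]{\norm{#1}_{\mathrm{Lip}(d)}}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of Lebesgue norm bounds from weak convergence rates of Markov transition kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Brown, which turns a convergence rate in the bounded Lipschitz norm into an $L_q$ convergence rate for unbounded Lipschitz functions.
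The proof is one estimate in $L_{q-1}$ followed by H\"older's inequality, and it improves the constants.
Brown's theorem also asserts that time may be doubled in the reversible case.
For the variance, this takes one more line.
For $q > 2$ the assertion can fail, and we determine exactly when it holds.
As an application, we weaken the rate required for a central limit theorem.
\end{abstract}

\section{Introduction}

Many Markov processes in high or infinite dimensions are known to approach equilibrium only in a weak metric.
Such a bound controls bounded Lipschitz functions, while means and other quantities estimated in simulations involve unbounded ones.
Brown \cite[Theorem 2]{brown} showed that a rate $R(t)$ in the bounded Lipschitz norm yields the rate $R(t)^{(q-1)(1-1/p)}$ for the $q$th central moment of $\P_t f$, where $\P_t$ is the transition kernel and $f$ is any Lipschitz function with $qp$ moments.

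The purpose of this work is a simpler proof of that theorem.
The proof in \cite{brown}, the only one we know of, truncates $f$ and estimates both pieces in $L_q$.
This produces three different powers of the truncation level.
Two of them are optimized, the resulting constants are maximized over $p$, and the leftover term is absorbed by a separate argument for each of the two conclusions.
We use the same truncation in $L_{q-1}$, where the hypothesis applies directly and both pieces obey the same bound.
H\"older's inequality is then applied once, to $\P_t f$ itself.
No optimization is needed and no term is left over.
Both conclusions, and the improvement for the variance in the reversible case, are read off from a single inequality.

The ingredients are classical.
Brown attributes the truncation technique to \cite{cgg}.
Decay rates are carried from bounded functions to Lebesgue spaces in \cite[Section 5.1]{ccg}, and a truncation in $L_1$ appears in \cite{alpw}; in those works the hypothesis covers all bounded functions and no Lipschitz constant has to be tracked.
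Controlling a covariance by the $L_1$ norm of a conditional expectation together with higher moments is familiar from the theory of weak dependence \cite{dd}.
Doubling time through self-adjointness is also standard, see for example \cite{bcg}.

One part of \cite[Theorem 2]{brown} needs a correction.
Its last sentence allows $R(2t)$ in place of $R(t)$ for reversible kernels, with no restriction on $q$ or $p$.
This is true for $q = 2$, the only case used in \cite{brown}, but false in general.
We prove it, within the stated constants, for every pair $(q, p)$ for which it is true, and give a counterexample for every other pair.

Section~\ref{section:prelim} fixes the notation.
Section~\ref{section:main} contains the theorem, its complete proof, and an application to central limit theorems.
Section~\ref{section:reversible}, which is not needed for Section~\ref{section:main}, corrects the reversible statement for $q > 2$.

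\section{Preliminary background on transition kernels}
\label{section:prelim}

Let $(\X, d)$ be a metric space, and take all sets and functions to be measurable.
Let $T$ be $[0, \infty)$ or $\Z_+$, and let $(\P_t)_{t \in T}$ be a semigroup of Markov transition kernels on $\X$ with unique invariant probability measure $\Pi$.
We write
\[
\P_t f(x) = \int_{\X} f(y) \P_t(x, dy),
\qquad
\Pi f = \int_{\X} f d\Pi,
\qquad
\norm{f}_s = \norm{f}_{L_s(\Pi)} \quad (1 \le s < \infty).
\]
The supremum of $|f|$ is $\norm{f}_\infty$, the Lipschitz constant of $f$ is $\lip{f}$, and $\wedge, \vee$ are the minimum and maximum.
The kernels are reversible if each measure $\Pi(dx) \P_t(x, dy)$ is symmetric, or equivalently if each $\P_t$ is self-adjoint on $L_2(\Pi)$.

For $s \ge 1$, Jensen's inequality gives $|\P_t f|^s \le \P_t |f|^s$ and $|f(x) - \Pi f|^s \le \int |f(x) - f(y)|^s \Pi(dy)$.
Integrating with respect to $\Pi$,
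\begin{equation}
\norm{\P_t f}_s \le \norm{f}_s,
\qquad
\norm{f - \Pi f}_s \le \norm{d}_{L_s(\Pi \otimes \Pi)} \lip{f}.
\label{eq:jensen}
\end{equation}

\section{Lebesgue norm implications of weak convergence}
\label{section:main}

The hypothesis is \cite[Assumption 1]{brown}, with the bounded Lipschitz norm written out.

\begin{assumption}
\label{assumption:convergence}
There are $M : \X \to [1, \infty)$ and $R : T \to (0, 1]$, with $R$ strictly decreasing to $0$, such that
\[
\left| \P_t g(x) - \Pi g \right| \le M(x) R(t) \left( \lip{g} + \norm{g}_\infty \right)
\]
for all $x \in \X$, all $t \in T$, and all bounded Lipschitz $g : \X \to \R$.
\end{assumption}

Following \cite{brown}, the spread to fluctuation ratio of a nonconstant Lipschitz function $f$ is $SFR_s(f) = \norm{f - \Pi f}_s / \lip{f}$.
Given $q \ge 2$ and $p > 1$, put
\[
\theta = 1 - \frac{1}{qp - q + 1},
\qquad
B(t) = \left[ \int_{\X} M^{q-1} d\Pi \right]^{\theta} R(t)^{(q-1)\left(1 - \frac{1}{p}\right)},
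\qquad
D = \norm{d}_{L_{qp}(\Pi \otimes \Pi)}.
\]

\begin{theorem}
\label{theorem:main}
Suppose Assumption~\ref{assumption:convergence} holds, and fix $q \ge 2$, $p > 1$, and a $\Pi$-integrable Lipschitz function $f$.
\begin{enumerate}
\item If $R(t) \le SFR_{qp}(f)^{\frac{qp}{q-1}}$, then
\[
\norm{\P_t f - \Pi f}_q^q \le 4^{q-1} B(t) \norm{f - \Pi f}_{qp}^q.
\]
\item For every $t \in T$,
\[
\norm{\P_t f - \Pi f}_q^q \le 4^{q-1} (D \vee D^q) B(t) \lip{f}^q.
\]
\end{enumerate}
If the kernels are reversible and $q = 2$, both parts hold with $R(2t), B(2t)$ in place of $R(t), B(t)$.
\end{theorem}

\begin{proof}
Write $k = q - 1$, $a = qp$, and $L = \lip{f}$, so that $\theta = (a - q)/(a - k)$.
We may assume $\Pi f = 0$, and by \eqref{eq:jensen} there is nothing to prove unless $0 < \norm{f}_a < \infty$ and $\norm{M}_k < \infty$.
We show that for every $u \in L_a(\Pi)$,
\begin{equation}
\int_{\X} |u| \, |\P_t f|^k d\Pi \le 4^k B(t) S^k \norm{u}_a,
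\qquad \text{where } S = \norm{f}_a \vee \left( L R(t)^{k/a} \right).
\label{eq:key}
\end{equation}

Scale $f$ so that $S = 1$ and let $r = R(t)^{-k/a}$.
Then $\norm{f}_a \le 1$ and $L \le r$.
Hence $\psi = (-r) \vee (f \wedge r)$ satisfies $\lip{\psi} + \norm{\psi}_\infty \le 2r$ and
\begin{equation}
\norm{f - \psi}_k^k \le \int_{|f| > r} |f|^k d\Pi \le r^{k - a} = \left( r R(t) \right)^k.
\label{eq:tail}
\end{equation}
By \eqref{eq:jensen}, Assumption~\ref{assumption:convergence}, and $M \ge 1$,
\[
\norm{\P_t f}_k
\le \norm{\P_t \psi - \Pi \psi}_k + 2 \norm{f - \psi}_k
\le 4 r R(t) \norm{M}_k.
\]
Since $\frac{1}{a} + \theta + \frac{k(1 - \theta)}{a} = 1$ and $\norm{\P_t f}_a \le 1$, H\"older's inequality gives
\[
\int_{\X} |u| \, |\P_t f|^k d\Pi
\le \norm{u}_a \norm{\P_t f}_k^{k \theta} \norm{\P_t f}_a^{k(1 - \theta)}
\le 4^k \left( r R(t) \norm{M}_k \right)^{k \theta} \norm{u}_a.
\]
This is \eqref{eq:key}, because $r R(t) = R(t)^{(a-k)/a}$ and so $( r R(t) \norm{M}_k )^{k \theta} = B(t)$.

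Taking $u = \P_t f$ in \eqref{eq:key} yields $\norm{\P_t f}_q^q \le 4^k B(t) S^k \norm{f}_a$.
The condition in the first part says that $S = \norm{f}_a$.
For the second part, $\norm{f}_a \le D L$ by \eqref{eq:jensen}, and so $S \le (D \vee 1) L$.
In the reversible case with $q = 2$, we have $\norm{\P_t f}_2^2 = \int_{\X} f \, \P_{2t} f \, d\Pi$, and we instead use \eqref{eq:key} at time $2t$ with $u = f$.
\end{proof}

Theorem~\ref{theorem:main} contains both bounds of \cite[Theorem 2]{brown}.
The condition on $t$ is the same, written there as $t \ge R^{-1}[SFR_{qp}(f)^{qp/(q-1)}]$.
The integral $\int M^{q-1} d\Pi \ge 1$ appears there with the exponent $1 - 1/(qp)$, which is larger than $\theta$.
The two constants there are
\begin{equation}
c_1 \le 6 \cdot 4^{q-1}
\qquad \text{and} \qquad
C_{q, \Pi} = \frac{c_1}{2} \left[ 1 - \frac{1}{q} + \left( 1 + \frac{1}{q} \right) D^q \right].
\label{eq:constants}
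\end{equation}
The bracket is at least $D + D^q$ by Young's inequality, so $c_1 = 2 \cdot 4^{q-1}$ already suffices.

\subsection{An application to central limit theorems}

Inequality \eqref{eq:key} bounds covariances directly, with or without reversibility.
This avoids the square root in \cite[Corollary 7]{brown}, which requires $R^{(1 - 1/p)/2}$ to be integrable.
We use the following criterion of Dedecker and Rio \cite{dr}.
Let $(Y_t)$ be a stationary, ergodic, centered, square integrable sequence adapted to a stationary filtration $(\mathcal{F}_t)$.
If $\sum_{t \ge 1} Y_0 \E(Y_t \mid \mathcal{F}_0)$ converges in $L_1$, then $n^{-1/2} \sum_{t=0}^{n-1} Y_t$ converges in distribution to a centered Gaussian with variance $\E(Y_0^2) + 2 \sum_{t \ge 1} \E(Y_0 Y_t)$.

\begin{corollary}
Let $(X_t)_{t \in \Z_+}$ be a stationary Markov chain whose kernels satisfy Assumption~\ref{assumption:convergence}, with $\Pi M < \infty$ and $\sum_{t} R(t)^{1 - 1/p} < \infty$ for some $p > 1$.
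If $f \in L_{2p}(\Pi)$ is Lipschitz and $\Pi f = 0$, then $n^{-1/2} \sum_{t=0}^{n-1} f(X_t)$ converges in distribution to a centered Gaussian with the finite variance $\Pi(f^2) + 2 \sum_{t \ge 1} \Pi(f \P_t f)$.
\end{corollary}

\begin{proof}
The chain is ergodic because $\Pi$ is its only invariant probability measure.
By \eqref{eq:key} with $q = 2$ and $u = f$, we have $\int |f \P_t f| d\Pi = O(R(t)^{1 - 1/p})$.
The criterion therefore applies to $Y_t = f(X_t)$.
\end{proof}

\section{Time doubling for higher moments of reversible processes}
\label{section:reversible}

Reversibility does not always permit the rate $R(2t)$ when $q > 2$.
Consider the process on $\{-1, 1\}$ that changes sign at rate $1/2$.
It satisfies Assumption~\ref{assumption:convergence} with $M = 1$ and $R(t) = e^{-t}$.
For $f(x) = x$ and $q = p = 4$, we have $\norm{\P_t f}_q^q = e^{-4t}$, whereas $B(2t) = e^{-9t/2}$.
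The next two propositions give the exact range of exponents for each part of the theorem.
We keep the notation $k = q - 1$ and $a = qp$, and note that
\begin{equation}
k \theta \le 1 \iff q (q-2)(p-1) \le 1,
\qquad
k (1 - 1/p) \le 1 \iff (q-2)(p-1) \le 1.
\label{eq:ranges}
\end{equation}

\begin{proposition}
\label{proposition:reversible}
In the setting of Theorem~\ref{theorem:main}, suppose the kernels are reversible.
\begin{enumerate}
\item If $q(q-2)(p-1) \le 1$ and $R(2t) \le SFR_{qp}(f)^{\frac{qp}{q-1}}$, then
\[
\norm{\P_t f - \Pi f}_q^q \le 4^{q} B(2t) \norm{f - \Pi f}_{qp}^q.
\]
\item If $(q-2)(p-1) \le 1$, then for every $t \in T$,
\[
\norm{\P_t f - \Pi f}_q^q \le 3 \cdot 4^{q-1} (D \vee D^q) B(2t) \lip{f}^q.
\]
\end{enumerate}
In particular, the constants \eqref{eq:constants} are valid in these ranges with $c_1 = 6 \cdot 4^{q-1}$.
\end{proposition}

\begin{proof}
We may assume $\Pi f = 0$, $\norm{f}_a = 1$, and $\norm{M}_k < \infty$.
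Let $L = \lip{f}$, $\e = R(2t)$, and
\[
W = |f| \wedge \left[ \e M (|f| + 2L) \right].
\]
Let $g$ be one of $f_+$, $f_-$, $|f|$, let $2 \le s \le q$, and put $v = g^{s/2}$ and $\varphi_x(y) = (v(x) - v(y))_+^2$.
Under any symmetric measure on $\X \times \X$ with marginals $\Pi$, the integral of $\varphi_x(y) + v(x) v(y)$ equals $\Pi(v^2)$.
Comparing $\Pi(dx) \P_{2t}(x, dy)$ with $\Pi \otimes \Pi$ gives
\[
\Var_\Pi(\P_t v)
= \Pi(v \P_{2t} v) - (\Pi v)^2
= \int_{\X} \left[ \Pi \varphi_x - \P_{2t} \varphi_x(x) \right] \Pi(dx).
\]
We have $0 \le \varphi_x \le g(x)^s$, and differentiating $z \mapsto (g(x)^{s/2} - z^{s/2})_+^2$ shows that $\lip{\varphi_x} \le s L g(x)^{s-1}$.
By Assumption~\ref{assumption:convergence}, the integrand is at most $g^s \wedge [\e M (g^s + s L g^{s-1})]$, and so
\begin{equation}
\Var_\Pi\left( \P_t g^{s/2} \right) \le \frac{s}{2} \int_{\X} g^{s-1} W d\Pi.
\label{eq:variance}
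\end{equation}

Now let $v = |f|^{q/2}$, so that $\Pi v \le 1$ and $\P_t v \ge |\P_t f|^{q/2}$.
Wherever $|\P_t f| > 4$, it follows that $\P_t v - \Pi v \ge \frac{3}{4} |\P_t f|^{q/2}$.
Hence
\[
|\P_t f|^q \le 4^{q-2} (\P_t f)^2 + 2 (\P_t v - \Pi v)^2.
\]
Integrate, bound $\norm{\P_t f}_2^2$ by $2 \Var_\Pi(\P_t f_+) + 2 \Var_\Pi(\P_t f_-)$, and apply \eqref{eq:variance} to the three variances.
With $F = 2 \cdot 4^{q-2} |f| + q |f|^k$, this gives
\[
\norm{\P_t f}_q^q \le \int_{\X} F W d\Pi,
\qquad
\norm{F}_{a/k} \le 2 \cdot 4^{q-2} + q \le 4^{q-1}.
\]

In the first part, $L \le r$ for $r = \e^{-k/a}$.
Thus $W \le 3 r \e M + |f| I_{\{|f| > r\}}$, and $\norm{W}_k \le 4 r \e \norm{M}_k$ as in \eqref{eq:tail}.
Since $\norm{W}_a \le 1$, and $k \theta \le 1$ by \eqref{eq:ranges}, H\"older's inequality gives
\[
\int_{\X} F W d\Pi
\le \norm{F}_{a/k} \norm{W}_k^{k \theta} \norm{W}_a^{1 - k \theta}
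\le 4^q B(2t).
\]

In the second part, \eqref{eq:ranges} gives $W \le (1 \wedge \e M)(|f| + 2L) \le (\e M)^{k(1 - 1/p)} (|f| + 2L)$.
H\"older's inequality with exponents $a/k$, $p/(p-1)$, $a$, together with $1 - 1/p \le \theta$, yields
\[
\int_{\X} F W d\Pi \le 4^{q-1} B(2t) (1 + 2L).
\]
Finally, $1 \le DL$ by \eqref{eq:jensen}, so $1 + 2L \le (D^q + 2 D^{q-1}) L^q \le 3 (D \vee D^q) L^q$.
\end{proof}

A chain on four states shows that neither range can be enlarged.

\begin{proposition}
\label{proposition:counterexample}
If $q(q-2)(p-1) > 1$, the conclusion of the first part of Proposition~\ref{proposition:reversible} fails, and if $(q-2)(p-1) > 1$, that of the second part fails.
In each case it fails among reversible chains with $M = 1$ and $D \le 1$, whatever constant depending only on $q$ and $p$ is placed in front of $B(2t)$.
\end{proposition}

\begin{proof}
Let $\delta, \eta \in (0, 1/2]$.
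Take $\X = \{\pm 1, \pm 2\}$, with distinct points at distance $\delta$, and let $\Pi(\pm 1) = (1 - \eta)/2$ and $\Pi(\pm 2) = \eta/2$.
Define
\[
f(x) = \sgn(x) I_{\{|x| = 1\}},
\qquad
g(x) = \sgn(x) I_{\{|x| = 2\}},
\]
\[
\P_1(x, y) = \Pi(y) \left[ 1 + f(x) g(y) + g(x) f(y) \right].
\]
Since $f$ and $g$ are centered and have disjoint supports, $\P_1$ is a reversible Markov kernel.
For a centered function $v$,
\[
\P_1 v = \Pi(gv) f + \Pi(fv) g,
\qquad
\P_2 v = (1 - \eta) \Pi(gv) g + \eta \Pi(fv) f.
\]
Thus $\norm{\P_2 v}_\infty \le \eta \norm{v}_\infty$, and also $\norm{v}_\infty \le \delta \lip{v}$.
So Assumption~\ref{assumption:convergence} holds on $T = \Z_+$ with $M = 1$ and $R(t) = (1 + 2^{-t}) \delta \eta^{\lfloor t/2 \rfloor}$.
We test the bounds at $t = 1$, where
\[
\norm{\P_1 f}_q^q = (1 - \eta)^q \eta,
\qquad
\norm{f}_a^a = 1 - \eta,
\qquad
\lip{f} = \frac{2}{\delta},
\qquad
R(2) = \frac{5}{4} \delta \eta.
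\]

For the first part, take $\eta = 2^{-1 - a/k} \delta^{(a-k)/k} \le 1/4$ and let $\delta \to 0$.
The condition on $t$ holds, since
\[
R(2) = \tfrac{5}{8} (\delta/2)^{a/k} \le (1 - \eta)^{1/k} (\delta/2)^{a/k} = SFR_a(f)^{a/k}.
\]
The left side of the bound has order $\delta^{(a-k)/k}$ and the right side has order $\delta^{a-q}$, so the bound forces $k \theta \le 1$.

For the second part, take $\delta = 1/2$ and let $\eta \to 0$.
The two sides have orders $\eta$ and $\eta^{k(1 - 1/p)}$, so the bound forces $k(1 - 1/p) \le 1$.
Both claims now follow from \eqref{eq:ranges}.
\end{proof}

\section{Final discussion}

Both of Brown's bounds and the reversible variance bound come from the single inequality \eqref{eq:key}.
Its proof uses Assumption~\ref{assumption:convergence} only after integration in $L_{q-1}(\Pi)$ and only at one time.
Otherwise it needs only that $\P_t$ is a linear contraction of $L_{q-1}(\Pi)$ and of $L_{qp}(\Pi)$.
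The applications in \cite{brown} all take $q = 2$, so the correction in Section~\ref{section:reversible} does not affect them.
In particular, the chi-squared bound stated there for a Lipschitz initial density holds with the constant $4$ in place of $24$.

\end{document}
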